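# A One-Lemma Proof for Non-monotone Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential selection problems with stochastic feedback often have objectives that are adaptive submodular but not monotone. For such objectives, Gotovos, Karbasi and Krause showed that $i$ rounds of *adaptive random greedy* collect at least a fraction $\frac ik(1-\frac1k)^{i-1}$ of the value of any $k$-step policy. For $i=k$ this fraction is at least $1/\mathrm e$. Tang later simplified the argument and removed a side condition. We give a simpler, self-contained proof of the full statement. The fraction is the probability of exactly one head in $i$ tosses of a coin with bias $1/k$. We obtain it in that form, by undoing the rounds from last to first and replacing each with a coin toss. The proof has one lemma, established by one chain of inequalities. The guarantee for monotone objectives comes from the same argument, as the probability of at least one head.

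## 1 Introduction

In active learning, sensor placement and viral marketing, a decision maker selects elements one at a time and learns something from each. Think of a geologist who may drill at most $k$ test wells. Every core sample informs the choice of the next site, and further samples bring diminishing returns. Since wells cost money, one more well can also lower the value of the survey. The objective is therefore not monotone.

Golovin and Krause [2011] formalized diminishing returns under feedback as adaptive submodularity, and analyzed the greedy policy for monotone objectives. Gotovos *et al.* [2015] treated non-monotone objectives with an adaptive version of the random greedy algorithm of Buchbinder *et al.* [2014]. Their main theorem gives a $1/\mathrm e$ approximation, assuming also that the objective is submodular for every realization. The simplest earlier proof we know is due to Tang [2021], and does not need this assumption.

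Both proofs move forward in time and have three parts. They bound the progress made in one round. By a separate argument, they bound the total harm that the greedy selections do to an optimal policy. They then verify the closed-form ratio by induction.

We instead move backward, and transform the greedy output into the output of the competing policy. We undo the greedy rounds from last to first, and for each one we toss a coin that shows heads with probability $1/k$. The first head gives us the competitor's entire set. A second head makes us forfeit everything. A single lemma shows that none of these exchanges increases the expected utility. If there was exactly one head, then after the last exchange we hold precisely the competitor's set. The probability of this event is the ratio in the theorem.

## 2 Problem Statement and Background

We use the model and notation of Gotovos *et al.* [2015]. There is a finite ground set $E$ and a set $O$ of states. A *realization* $\phi:E\to O$ gives the state of every element, and the true realization $\Phi$ is drawn from a known discrete distribution. The objective is $f:2^E\times O^E\to\mathbb R_{\ge0}$, with finite expectation on each set. We abbreviate $f(X,\Phi)$ to $f(X)$, also when the set $X$ is random.

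Selecting an element reveals its state. The element–state pairs seen so far form a *partial realization* $\psi$, whose set of elements is $\mathcal D(\psi)$. We write $\Phi\sim\psi$ for the event that $\Phi$ agrees with $\psi$ on $\mathcal D(\psi)$, and only consider $\psi$ for which this event has positive probability.

A *policy* $\pi$ chooses its next element, or stops, using its observations and private randomness independent of $\Phi$. It outputs a set $E(\pi,\Phi)$, and its value is
$$f_{\rm avg}(\pi):=\mathbb E\,f\big(E(\pi,\Phi)\big).$$
The policy $\pi_{[k]}$ is $\pi$ cut off after $k$ steps. The aim is to compete with every such $\pi_{[k]}$.

### 2.1 Monotonicity and Submodularity

The *expected marginal gain* of $e$ at $\psi$ is
$$\Delta(e\mid\psi):=\mathbb E\big[f(\mathcal D(\psi)\cup\{e\})-f(\mathcal D(\psi))\;\big|\;\Phi\sim\psi\big].$$
It is zero when $e\in\mathcal D(\psi)$. The objective is

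- *adaptive monotone* if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$;
- *adaptive submodular* if $\Delta(e\mid\psi')\le\Delta(e\mid\psi)$ whenever $\psi\subseteq\psi'$ and $e\notin\mathcal D(\psi')$.

Our proofs use nothing beyond these definitions.

## 3 Adaptive Random Greedy

Algorithm 1 describes $i$ rounds of the policy $\pi^{\rm rg}$ of Gotovos *et al.* [2015]. Ties in line 3 may be broken by any rule.

> **Algorithm 1** Adaptive random greedy, $\pi^{\rm rg}_{[i]}$
>
> 1. $A_0\leftarrow\varnothing$, $\psi\leftarrow\varnothing$
> 2. **for** $t=0,\dots,i-1$ **do**
> 3. &emsp; $M_t\leftarrow$ the $k$ elements $e\notin A_t$ with the largest $\Delta(e\mid\psi)$
> 4. &emsp; draw $m$ from $M_t$, using a fresh uniform index in $\{1,\dots,k\}$
> 5. &emsp; $A_{t+1}\leftarrow A_t\cup\{m\}$, $\psi\leftarrow\psi\cup\{(m,\Phi(m))\}$
> 6. **return** $A_i$

The ground set is padded with *dummy* elements, which have a constant state and are ignored by $f$. We need at least $k$ of them to be unselected at the start of every round. The original $2k-1$ dummies suffice for $i\le k$. For $i>k$ we use $k+i-1$. Appendix A shows that the main theorem also holds if the policy instead halts after round $k$.

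**Theoretical analysis.** Fix a policy $\pi$. Let $B:=E(\pi_{[k]},\Phi)$ be its output on the same realization, with private randomness independent of that of $\pi^{\rm rg}$. Call a number $\mu$ a *floor* if
$$\mathbb E\,f(A_t\cup B\cup M_t)\ge\mu\qquad\text{for all }0\le t<i.$$
Since $f\ge0$, the number $\mu=0$ is always a floor. This is the only case needed for the main theorem.

With $t$ greedy rounds still in place and $n$ heads seen, the exchange process of Section 1 has value
$$u_t(n):=\begin{cases}\mathbb E\,f(A_t)&\text{if }n=0,\\ \mathbb E\,f(A_t\cup B)&\text{if }n=1,\\ \mu&\text{if }n\ge2.\end{cases}$$
Our lemma says that a greedy round is always worth at least as much as a coin toss. Its proof is in Appendix A.

**Lemma 1.** *If $f$ is adaptive submodular and $\mu$ is a floor, then for all $0\le t<i$ and $n\ge0$,*
$$u_{t+1}(n)\ \ge\ \Big(1-\frac1k\Big)u_t(n)+\frac1k\,u_t(n+1).$$

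Let $N_j$ count the heads among the first $j$ independent tosses of a coin with bias $1/k$. Given $N_j=n$, the right-hand side of the lemma is the expectation of $u_t(N_{j+1})$. So $\mathbb E\,u_{t+1}(N_j)\ge\mathbb E\,u_t(N_{j+1})$, and
$$f_{\rm avg}(\pi^{\rm rg}_{[i]})=u_i(0)\ \ge\ \mathbb E\,u_{i-1}(N_1)\ \ge\ \cdots\ \ge\ \mathbb E\,u_0(N_i).\tag{1}$$
Since $A_0=\varnothing$, we have $u_0(0)\ge0$ and $u_0(1)=f_{\rm avg}(\pi_{[k]})$. Therefore
$$f_{\rm avg}(\pi^{\rm rg}_{[i]})\ \ge\ \mathbb P[N_i=1]\,f_{\rm avg}(\pi_{[k]})+\mathbb P[N_i\ge2]\,\mu.\tag{2}$$

Both theorems of Gotovos *et al.* [2015] can be read off from (2). For monotone objectives, $f_{\rm avg}(\pi_{[k]})$ is itself a floor, so the ratio is $\mathbb P[N_i\ge1]$.

**Theorem 1.** *Let $f$ be adaptive monotone and adaptive submodular. For every policy $\pi$ and all integers $i,k>0$,*
$$f_{\rm avg}(\pi^{\rm rg}_{[i]})\ \ge\ \big(1-\mathrm e^{-i/k}\big)f_{\rm avg}(\pi_{[k]}).$$

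Without monotonicity we take $\mu=0$, so the ratio is $\mathbb P[N_i=1]$. This is the main theorem. As in Tang [2021], the functions $f(\cdot,\phi)$ need not be submodular.

**Theorem 2.** *Let $f$ be adaptive submodular. For every policy $\pi$ and all integers $i,k>0$,*
$$f_{\rm avg}(\pi^{\rm rg}_{[i]})\ \ge\ \frac ik\Big(1-\frac1k\Big)^{i-1}f_{\rm avg}(\pi_{[k]}),$$
*where $0^0=1$.*

At $i=k$ the coefficient is at least $1/\mathrm e$.

## 4 Example: Partially Monotone Objectives

Intermediate floors cover objectives between these two extremes. Suppose that running a second policy after a first always retains at least a fraction $\rho\in[0,1]$ of the first policy's value. Some policy outputs $A_t\cup M_t$, so $\rho f_{\rm avg}(\pi_{[k]})$ is a floor. Then (2) gives the ratio
$$\rho\,\mathbb P[N_i\ge1]+(1-\rho)\,\mathbb P[N_i=1].$$
For $i=k$ this is at least $\rho(1-1/\mathrm e)+(1-\rho)/\mathrm e$. We have thus recovered Theorem 1 of Tang and Yuan [2022], whose proof uses two inductions of its own.

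## 5 Comparison with Earlier Proofs

The table lists what each proof of Theorem 2 needs, including the results it cites.

| Task | Gotovos *et al.* [2015] | Tang [2021] | This paper |
|---|---|---|---|
| Progress in one round | Selection probabilities and a fractional knapsack program | Cites that argument | Chain (4) of Appendix A, with $n=0$ |
| Harm to the competitor | A cited sampling lemma, its adaptive extension, and a bound on inclusion probabilities | A separate one-round estimate, then an induction | The same chain, with $n=1$ |
| Final ratio | Induction on the closed form | A second induction, on the closed form | $\mathbb P[N_i=1]$ |

The two nontrivial cases of Lemma 1 are individually known. The case $n=0$ is Lemma 2 of Gotovos *et al.* [2015]. The case $n=1$ is the inductive step in Lemma 1 of Tang [2021], and appears with a nonzero floor in Tang and Yuan [2022]. Our contribution is to the structure of the proof, and the ratios are unchanged.

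To our knowledge, two things are new. First, progress and harm are derived as one inequality, applied to consecutive members of the chain
$$A_t\ \subseteq\ A_t\cup B\ \subseteq\ A_t\cup B\cup M_t.$$
Gains are compared outcome by outcome, so the knapsack program is not needed.

Second, reading this inequality backward replaces both of Tang's inductions by the single line (1). There is no closed form to guess and verify. We also never need the cumulative estimate $\mathbb E\,f(A_t\cup B)\ge(1-1/k)^t\,\mathbb E\,f(B)$, which is the central step of both earlier proofs.

## 6 Related Work

The analysis of greedy selection for monotone submodular functions goes back to Nemhauser *et al.* [1978]. Random greedy, its dummy elements, and the ratio $\frac ik(1-\frac1k)^{i-1}$ are due to Buchbinder *et al.* [2014], whose sampling lemma builds on Feige *et al.* [2007]. Mualem and Feldman [2022] extended that analysis to partially monotone functions.

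In the adaptive setting, Golovin and Krause [2011] bounded the gain of a policy by charging each selected element its initial marginal gain. The first inequality in (4) is their argument. The works closest to ours are Gotovos *et al.* [2015], Tang [2021], and Tang and Yuan [2022], as detailed in Section 5.

The terms of (1) can also be viewed as a potential function with time-dependent weights. Du [2022] develops such potentials systematically for continuous submodular maximization, where he treats the non-monotone case through a cumulative estimate like the one above. Our weight $(1-1/k)^{i-t}$ on $f(A_t)$ is the distortion factor used by Harshaw *et al.* [2019]. Here all the weights arise as binomial probabilities.

## 7 Conclusion

A round of adaptive random greedy is worth at least one toss of a coin with bias $1/k$. This fact yields the non-monotone guarantee at full strength, along with the monotone and partially monotone ones. It also explains the constants. In $k$ tosses, the chance of exactly one head tends to $1/\mathrm e$, and the chance of at least one tends to $1-1/\mathrm e$.

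## A Proofs

**Lemma 1.** *If $f$ is adaptive submodular and $\mu$ is a floor, then for all $0\le t<i$ and $n\ge0$,*
$$u_{t+1}(n)\ \ge\ \Big(1-\frac1k\Big)u_t(n)+\frac1k\,u_t(n+1).$$

*Proof.* For $n\ge2$ both sides equal $\mu$, so let $n\in\{0,1\}$. Fix all private randomness of both policies, except the index that draws $m$ from $M_t$. Build the sets
$$X_0=A_t,\qquad X_1=A_t\cup B,\qquad X_2=A_t\cup B\cup M_t$$
one new element at a time. First run $\pi^{\rm rg}$ for $t$ rounds. Then run $\pi_{[k]}$ from its start, reusing the known state of any element already held. Finally add the rest of $M_t$ in a fixed order. Let $\Psi_n$ be the partial realization held when $X_n$ is complete.

Every decision, including the decision that a stage has ended, depends only on the states of the elements held. So this procedure is a decision tree, in which a node $\psi$ is reached exactly when $\Phi\sim\psi$. Hence
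$$\text{given that $\psi$ is reached, adding $e$ changes $f$ by $\Delta(e\mid\psi)$ in expectation.}\tag{3}$$
We claim that
$$\begin{aligned}
\mathbb E\big[f(X_{n+1})-f(X_n)\big]
&\ \le\ \mathbb E\sum_{e\in X_{n+1}\setminus X_n}\Delta(e\mid\Psi_n)\\
&\ \le\ \mathbb E\sum_{e\in M_t}\Delta(e\mid\Psi_n)\\
&\ =\ k\,\mathbb E\big[f(X_n\cup\{m\})-f(X_n)\big].
\end{aligned}\tag{4}$$

- For the first line, sum (3) over the steps from $X_n$ to $X_{n+1}$. Each adds a new element $e$ at a node $\psi\supseteq\Psi_n$, where $\Delta(e\mid\psi)\le\Delta(e\mid\Psi_n)$ by adaptive submodularity.
- The second line holds outcome by outcome. For $n=0$, pad $B\setminus A_t$ to size $k$ with unselected dummies and use the greedy choice of $M_t$. For $n=1$ it is an equality, because the elements of $M_t\cap X_1$ have gain zero.
- The third line is (3) at the node $\Psi_n$, which determines $M_t$, together with the uniform choice of $m$.

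Now average (4) over the randomness that was fixed. By the definitions of $u$ and of a floor,
$$\mathbb E\,f(X_n)=u_t(n),\qquad \mathbb E\,f(X_n\cup\{m\})=u_{t+1}(n),\qquad \mathbb E\,f(X_{n+1})\ge u_t(n+1).$$
Thus $u_t(n+1)-u_t(n)\le k\,\big(u_{t+1}(n)-u_t(n)\big)$, which is the lemma. $\square$

Inequality (2) was derived from Lemma 1 in Section 3.

**Theorem 1.** *Let $f$ be adaptive monotone and adaptive submodular. For every policy $\pi$ and all integers $i,k>0$,*
$$f_{\rm avg}(\pi^{\rm rg}_{[i]})\ \ge\ \big(1-\mathrm e^{-i/k}\big)f_{\rm avg}(\pi_{[k]}).$$

*Proof.* Build $A_t\cup B\cup M_t$ as above, but in the order $B$, $A_t$, $M_t$. Statement (3) holds for this decision tree too, so every step after $B$ has non-negative expected gain. Hence $\mu=f_{\rm avg}(\pi_{[k]})$ is a floor. Apply (2) and note that
$$\mathbb P[N_i\ge1]=1-(1-1/k)^i\ge1-\mathrm e^{-i/k}.\qquad\square$$

**Theorem 2.** *Let $f$ be adaptive submodular. For every policy $\pi$ and all integers $i,k>0$,*
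$$f_{\rm avg}(\pi^{\rm rg}_{[i]})\ \ge\ \frac ik\Big(1-\frac1k\Big)^{i-1}f_{\rm avg}(\pi_{[k]}).$$

*Proof.* Take $\mu=0$ in (2). The coefficient is $\mathbb P[N_i=1]$. $\square$

If $\pi^{\rm rg}$ is made to halt after round $k$, Theorem 2 for $i>k$ follows from the case $i=k$. Indeed, passing from $i$ to $i+1$ multiplies the coefficient by $(1+1/i)(1-1/k)$, which is less than $1$ for $i\ge k$.

**Corollary 1.** *Let $f$ be adaptive submodular. For every policy $\pi$ and every integer $k>0$,*
$$f_{\rm avg}(\pi^{\rm rg}_{[k]})\ \ge\ \mathrm e^{-1}f_{\rm avg}(\pi_{[k]}).$$

*Proof.* Set $i=k$ in Theorem 2. The coefficient is $1$ for $k=1$. For $k\ge2$ it is $\big(1+\frac1{k-1}\big)^{-(k-1)}\ge\mathrm e^{-1}$. $\square$
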